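\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\def\M{{\mathcal M}}
\def\I{{\mathcal I}}
\def\K{{\mathcal K}}
\def\E{{\mathcal E}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\dist{{\mathrm{dist}}}

\begin{document}

\title{The price of the embedding in intrinsic persistent homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence diagrams built from the Fermat distance have a limit that does not depend on how the sampled manifold is embedded. We determine how much the embedding matters before the limit, for every possible method. We construct two flat $d$-manifolds with different homology, and random isometric embeddings of reach at least $\tau$ in a fixed Euclidean space, whose samples of size $c\tau^{-d}$ have the same law up to an exponentially small error. This is optimal. For manifolds of bounded intrinsic geometry, embedded with reach $\tau$ and curvature radius $\rho$, put $h=\sqrt{\tau\rho}$. The Fermat diagram and the homeomorphism type can be recovered from $n$ points and $m$ outliers if and only if $n\gtrsim h^{-d}$ and $m\lesssim nh$. The best failure probability is then $\exp(-\Theta(nh))$. The sample Fermat distance misses both thresholds by polynomial factors.
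\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement}

Let $\XX_n$ consist of $n$ independent points with density $f$ on a closed manifold $\M\subseteq\RR^D$ of dimension $d\ge2$, with induced metric $g$. Fix $p>1$. The \emph{population Fermat distance} $d_{f,p}$ is the geodesic distance of $f^{-2(p-1)/d}g$. The \emph{sample Fermat distance} $d_{\XX_n,p}$ is the shortest path distance in the complete graph on $\XX_n$ with weights $|x-y|^p$.

Fern\'andez, Borghini, Mindlin and Groisman \cite{FBMG} proved that $(\XX_n,d_{\XX_n,p})$, once rescaled, converges to $(\M,d_{f,p})$ in the Gromov--Hausdorff sense, so that the persistence diagrams converge too. They put forward two advantages of this method. The first is that the limit is intrinsic. It shows the homology of $\M$ up to the convexity radius, while the Euclidean diagram is only guaranteed to do so up to a multiple of the reach, which may be far smaller \cite[Proposition 3.3 and Example 3.4]{FBMG}. The second is a form of robustness to outliers \cite[Proposition 3.6]{FBMG}.

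Their convergence theorem concerns one embedding and $n$ large enough. A natural strengthening would be a guarantee, for this method or a better one, in which the sample size and the number of outliers depend only on the intrinsic geometry. The known lower bounds for homology inference do not exclude this, because they use manifolds whose convexity radius is as small as their reach.

We show that no such guarantee exists, even when the manifold is known to be isometric to one of two given flat manifolds. We also determine, up to constants, what intrinsic information does achieve.

\subsection{Contributions}

A \emph{model} is a closed connected smooth Riemannian $d$-manifold $\M$ with a smooth probability density $f>0$. We write $d_\M$ for its geodesic distance. Let $\I_\Lambda$ be the class of models such that
\begin{itemize}
\item the sectional curvature lies in $[-\Lambda,\Lambda]$, the diameter is at most $\Lambda$ and the convexity radius is at least $1/\Lambda$;
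\item $f$ is $\Lambda$-Lipschitz for $d_\M$, and $1/\Lambda\le f\le\Lambda$.
\end{itemize}
These conditions are intrinsic. Two models are \emph{$\varepsilon$-close} if they are homeomorphic and the spaces $(\M,d_{f,p})$ are within Gromov--Hausdorff distance $\varepsilon$. Their Fermat diagrams are then within bottleneck distance $2\varepsilon$ \cite{CDSO}. All diagrams refer to the Vietoris--Rips filtration over $\ZZ_2$.

For $0<\tau\le\rho$, a \emph{$(\tau,\rho)$-embedding} is a smooth isometric embedding in some $\RR^D$ that has reach at least $\tau$, and whose unit speed geodesics have acceleration at most $1/\rho$. For $\rho=\tau$ the second condition follows from the first \cite[Proposition 6.1]{NSW}. For $\rho$ of order one, the reach can only be small because of bottlenecks, as in the eyeglasses example of \cite{FBMG}. Throughout,
\[
h=\sqrt{\tau\rho}.
\]
This is the length over which two sheets at distance $\tau$ can change places.

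Our first result is a construction (Theorem \ref{twins} and Example \ref{flat}).

\begin{theorem*}
For each $d\ge2$ there are closed connected flat $d$-manifolds $\M_0,\M_1$ with different integral homology, and constants $D,c>0$, with the following property. For all $\tau\le\rho\le c$ there are random $(\tau,\rho)$-embeddings of $\M_0$ and $\M_1$ in $\RR^D$ whose uniform samples of size $n\le ch^{-d}$ have laws within total variation distance $e^{-c/h}$.
\end{theorem*}

The same holds for two flat tori with different Fermat diagrams. With suitable metrics, it holds for \emph{any} two closed connected orientable $3$-manifolds.

To see that this is sharp, consider the following problem. A model in $\I_\Lambda$ is placed in Euclidean space by an unknown $(\tau,\rho)$-embedding, and $n$ points are sampled. An adversary looks at them and adds at most $m$ outliers. A possibly randomized estimator receives the resulting set and must return a model that is $\varepsilon$-close to the true one. Let $R(n,m)$ be the infimum, over estimators, of the worst-case probability of failure. Corollary \ref{lower} and Theorem \ref{upper} give our main result.

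\begin{theorem*}
Let $d\ge2$, $p>1$, $\varepsilon>0$ and $\Lambda\ge\Lambda_0(d)$. There are $c,C>0$ such that, for all $\tau\le\rho\le c$:
\begin{enumerate}
\item if $n\le ch^{-d}$ or $m\ge Cnh$, then $R(n,m)\ge1/3$;
\item if $n\ge Ch^{-d}$ and $m\le cnh$, then $e^{-Cnh}\le R(n,m)\le e^{-cnh}$.
\end{enumerate}
The upper bound is uniform in the ambient dimension. The lower bounds hold in an ambient dimension that depends only on $d$. They also hold if one asks only for the homology, or only for the Fermat diagram within bottleneck distance $1/4$.
\end{theorem*}

Take $\rho=\tau$. Without intrinsic information, homology inference takes order $\tau^{-d}\log(1/\tau)$ points, and the best failure probability decays like $\exp(-\Theta(n\tau^d))$ \cite{NSW,BRSW}. So bounded intrinsic geometry removes exactly the logarithm from the sample size, and it raises the exponent from $n\tau^d$ to $n\tau$. The threshold is one of percolation rather than coverage. As $n$ grows by a constant factor, the risk falls from $1/3$ to $\exp(-c\tau^{1-d})$, although the sample still has many holes much wider than the reach.

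Finally, we compare the method of \cite{FBMG} with these limits (Proposition \ref{fermat}).

\begin{proposition*}
For every model, the sample Fermat diagram converges along all embeddings of reach at least $\tau=\tau_n$ if $n\tau^{dp/(p-1)}\to\infty$. There are embeddings with bounded curvature along which it fails for $n\le c\tau^{-dp/(p-1)}$. For larger $n$, it can be made to fail by adding $O(n^{1/d}\tau^{p/(p-1)})$ outliers.
\end{proposition*}

For instance, with $p=2$ and bounded extrinsic curvature, the sample Fermat distance needs order $\tau^{-2d}$ points where order $\tau^{-d/2}$ would do.

\subsection{Related Work}

The closest lower bounds are those of Balakrishnan et al.\ \cite{BRSSW,BRSW}, which match the upper bound of Niyogi, Smale and Weinberger \cite{NSW}. The construction in \cite{BRSW} removes one sphere from a union of many spheres of radius $\tau$. Features of that size are absent from $\I_\Lambda$, and they only produce bars of length $O(\tau)$ in positive degree. Aamari, Berenfeld and Levrard \cite{ABL} found minimax rates in $n$ for geodesic distances at fixed reach. Taupin \cite{Tau} estimates conformal metrics with an error of order $\tau^{-1}(\log n/n)^{1/d}$, which is again a coverage bound. A robust variant of the Fermat distance, with a different target, is studied in \cite{TC}.

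Several of our tools have precedents. The lower bound hides a global invariant behind a random local relabelling. The same mechanism ties the loss threshold of the toric code to percolation \cite{SBD}. Paying for a small loss of length with fast oscillations goes back to Nash \cite{Nash}. Thin slabs were used to remove clutter in \cite{GPVW,AL}, and tangent information was used to separate sheets in \cite{Tin,AB}. Detours around bad clusters and large deviations of surface order are classical in percolation \cite{AP,DP}. Bobrowski and Skraba \cite{BS} showed that, when the metric is known, the essential cycles of a torus appear at bounded average degree. Our passage from erasures to outliers is the usual one from coding theory.

\subsection{Structure of the Paper}

Section \ref{sec lower} contains the construction and the lower bounds. Section \ref{sec upper} gives the matching estimator. Section \ref{sec fermat} treats the sample Fermat distance. The four lemmas of Section \ref{sec upper} are proved in Appendix \ref{proofs}.

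\section{Indistinguishable Embeddings}\label{sec lower}

We start from two manifolds whose immersions coincide locally. We then pull their sheets apart, in a random order at each place.

\subsection{Twin Manifolds}

\begin{definition}
Isometric immersions $\iota_i\colon\M_i\to\RR^N$, $i=0,1$, \emph{agree over} an open set $U$ if there is a diffeomorphism $T\colon\iota_0^{-1}(U)\to\iota_1^{-1}(U)$ with $\iota_1\circ T=\iota_0$. Two closed connected Riemannian manifolds are \emph{twins} if they have isometric immersions that agree over a neighbourhood of every point of $\RR^N$.
\end{definition}

Such a map $T$ preserves the metric tensor. Hence the two volume measures have the same image in $\RR^N$, and twins have equal volume. We give them the uniform density.

\begin{example}[Coverings]\label{flat}
Two connected Riemannian coverings of a closed manifold $B$ with the same finite degree are twins. It suffices to compose the covering maps with an isometric embedding of $B$, which exists by \cite{Nash}.

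Let $a(x,y)=(x+1,-y)$, $b(x,y)=(x,y+1)$ and $B=\RR^2/\langle a,b\rangle\times(\RR/\ZZ)^{d-2}$. The subgroups $\langle a^4,b\rangle$, $\langle a^2,b^2\rangle$ and $\langle a,b^4\rangle$ have index four. They give flat tori with sides $(4,1,1,\dots,1)$ and $(2,2,1,\dots,1)$, and a nonorientable flat manifold. All three lie in $\I_\Lambda$ for $\Lambda\ge\Lambda_0(d)$. The third has different integral homology from the tori.

The degree one diagram of a closed Riemannian manifold consists of the points $(0,\ell_i/3)$, where the $\ell_i$ are the lengths in a shortest basis of $H_1$ \cite{Virk}. Here $d_{f,p}=4^{(p-1)/d}d_\M$. So the Fermat diagrams of the two tori are at bottleneck distance at least $2/3$.
\end{example}

\begin{example}[Three-manifolds]
Any two closed connected orientable $3$-manifolds carry metrics that make them twins. Take Heegaard splittings of the same genus, at least three. Then $\M_1$ arises from $\M_0$ by cutting along the Heegaard surface $\Sigma$ and regluing by a mapping class. The mapping class group is perfect in this range \cite{Pow}, and commutators are products of squares. So the class can be written $\phi_k^2\cdots\phi_1^2$.

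In a collar $\Sigma\times[0,2k+1]\subseteq\M_0$, put $s_i(x,2i-1+t)=(\phi_i(x),2i-t)$ for small $|t|$. A partition of unity gives an immersion $\iota_0$ in some $\RR^N$ with $\iota_0\circ s_i=\iota_0$ near level $2i-1$, for every $i$. Cut along the levels $2i-1$ and $2i$. Using $s_i$, glue the side $t<0$ of each cut to the side $t>0$ of the other. The layer between the cuts is now traversed backwards, and $\phi_i$ is applied twice. The result is therefore $\M_1$, and it inherits an immersion $\iota_1$. Over a small open set, the operation replaces two copies of a piece of $\M_0$ by two copies of the same piece. So the induced metrics are twins.
\end{example}

\begin{theorem}\label{twins}
Let $\M_0,\M_1$ be twins of dimension $d$. There are $D,c,C>0$ such that the following holds for all $\tau\le\rho\le c$.
\begin{enumerate}
\item There are random $(\tau,\rho)$-embeddings $\Phi_i\colon\M_i\to\RR^D$ such that, for $n\le ch^{-d}$, the two laws of $(\Phi_i(X_1),\dots,\Phi_i(X_n))$ are within total variation distance $e^{-c/h}$. Here $X_1,\dots,X_n$ are uniform on $\M_i$, and independent of each other and of $\Phi_i$.
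\item There are $(\tau,\rho)$-embeddings $\Phi_i\colon\M_i\to\RR^D$ such that the uniform laws on their images are within total variation distance $Ch$.
\end{enumerate}
\end{theorem}

\subsection{Separating the Sheets}

We say that an isometric immersion has \emph{curvature at most $\kappa$} if its unit speed geodesics have acceleration at most $\kappa$. Identifying points and vectors with their images, Taylor's formula then gives
\begin{equation}\label{taylor}
|\exp_x(v)-x-v|\le\tfrac\kappa2|v|^2,\qquad |x-y|\ge\big(1-\tfrac\kappa2d_\M(x,y)\big)\,d_\M(x,y).
\end{equation}

\begin{lemma}\label{reach}
Let $\Phi$ be an isometric immersion of a closed manifold, with curvature at most $1/(4\tau)$. If $|\Phi(x)-\Phi(y)|\ge\min\{d_\M(x,y)/2,\,2\tau\}$ for all $x,y$, then $\Phi$ is an embedding with reach at least $\tau$.
\end{lemma}

\begin{proof}
The map is injective. By \cite[Theorem 4.18]{Fed}, the reach is at least $\tau$ if $y-x$ is always within distance $|y-x|^2/(2\tau)$ of $T_x\M$. This is trivial when $|y-x|\ge2\tau$. Otherwise $d_\M(x,y)\le2|y-x|$, and by \eqref{taylor} the distance is at most $d_\M(x,y)^2/(8\tau)\le|y-x|^2/(2\tau)$.
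\end{proof}

Let $\iota\colon\M\to\RR^N$ be either of the twin immersions. Let $\kappa$ bound the curvature of both, and put $\ell_0=1/(2\kappa)$. We use an amplitude $\alpha=C_1\tau$ and a mesh $H=C_2h$. We choose first $C_1$, then $C_2$ large, and then the upper bound on $\rho$ small. Since $\tau\le h\le\rho$, both $\alpha/H$ and $H$ are then as small as we wish.

For $j\in\ZZ^N$ let $Q_j=Hj+(-H,H)^N$. Let $B_j\supseteq Q_j$ be the open ball with centre $Hj$ and radius $H\sqrt N$. A \emph{sheet over $j$} is a connected component of $\iota^{-1}(B_j)$.

Two points $x,x'\in\iota^{-1}(B_j)$ lie on the same sheet if and only if $d_\M(x,x')\le\ell_0$. Indeed, by \eqref{taylor} this inequality forces $d_\M(x,x')\le3H\sqrt N$. The function $|\iota-Hj|^2$ is then convex along a minimal geodesic from $x$ to $x'$, so the geodesic stays over $B_j$. Conversely, $d_\M(x,\cdot)$ takes no value in $(3H\sqrt N,\ell_0]$ on the sheet of $x$, so it is at most $3H\sqrt N$ there.

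It follows that there are at most $k$ sheets over each $j$, for some $k\ge2$ that depends only on the twins. Also $\iota^{-1}(B_j)$ has volume $O(H^d)$.

A \emph{labelling} assigns to each $j$ an injective map $\zeta_j$ from the sheets over $j$ to the $k$-th roots of unity. We regard $\zeta_j$ as a locally constant function on $\iota^{-1}(B_j)$. Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ that is positive on $[-\frac34,\frac34]$ and satisfies $\sum_{i\in\ZZ}\chi(t-i)^2=1$. Put
\begin{gather*}
\psi_j(y)=\prod_{i=1}^N\chi(y_i/H-j_i),\qquad q(t)=\sum_{i\in\ZZ}\chi'(t-i)^2,\\
F(t)=\int_0^t\sqrt{1-(\alpha/H)^2q(s/H)}\,ds.
\end{gather*}
Index the standard basis of $\CC^{2^N}$ by $(\ZZ/2)^N$. With $y=\iota(x)$, define
\begin{equation}\label{embedding}
\Phi(x)=\Big(F(y_1),\dots,F(y_N),\ \alpha\sum_j\psi_j(y)\,\zeta_j(x)\,e_{j\bmod2}\Big)\in\RR^N\times\CC^{2^N}.
\end{equation}

\begin{lemma}\label{isometric}
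For every labelling, $\Phi$ is a $(\tau,\rho)$-embedding.
\end{lemma}

\begin{proof}
Cubes $Q_j$ in the same class modulo $2$ are disjoint, and $|\zeta_j|=1$. Hence the last block of \eqref{embedding} induces the tensor
\[
\alpha^2\sum_jd\psi_j^2=(\alpha/H)^2\sum_{i=1}^Nq(y_i/H)\,dy_i^2 .
\]
The mixed terms vanish because $\sum_i\chi(t-i)\chi'(t-i)=0$. Adding $\sum_iF'(y_i)^2dy_i^2$ gives $\sum_idy_i^2$. So $\Phi$ is isometric, whatever the labels are.

By the same computation, $\Phi$ is locally the composition of $\iota$ with an isometric immersion of an open subset of $\RR^N$. The second derivative of the latter is at most $C_0\alpha/H^2$, with $C_0=C_0(N,\chi)$. The curvature of $\Phi$ is thus at most
\[
\kappa+\frac{C_0C_1}{C_2^2\rho}\le\frac1{4\rho}.
\]

It remains to check the separation required by Lemma \ref{reach}. Let $y=\iota(x)$ and $y'=\iota(x')$. Since $F'\ge3/4$, we have $|\Phi(x)-\Phi(x')|\ge\frac34|y-y'|$. This is at least $d_\M(x,x')/2$ if $d_\M(x,x')\le\ell_0$, and at least $2\tau$ if $|y-y'|\ge H/4$.

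In the remaining case, let $j$ be a lattice point nearest to $y/H$. Then $\psi_j(y)$ and $\psi_j(y')$ are at least some $c_0=c_0(N,\chi)>0$. The points $x,x'$ lie on different sheets over $j$, so $|\zeta_j(x)-\zeta_j(x')|\ge4/k$. For $s,s'\ge0$ and unit complex numbers $\zeta,\zeta'$ we have $|s\zeta-s'\zeta'|\ge\sqrt{ss'}\,|\zeta-\zeta'|$. The coordinates indexed by $j\bmod2$ therefore differ by at least $4\alpha c_0/k$. This is $4\tau$ for $C_1=k/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twins}]
We take $D=N+2^{N+1}$. By compactness there is $\ell_1>0$ such that $\iota_0,\iota_1$ agree over every open set of diameter at most $\ell_1$. They then agree over every disjoint union of such sets.

(1) Choose the $\zeta_j$ uniformly and independently. Let $J$ be the set of $j$ such that $Q_j$ contains one of $\iota(X_1),\dots,\iota(X_n)$. Its law is the same for both manifolds. Call a finite set $J_0$ \emph{tame} if all components of $U=\bigcup_{j\in J_0}B_j$ have diameter at most $\ell_1$.

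Fix a tame $J_0$, and let $T$ witness the agreement over $U$. Applied to each point, $T$ is a measure preserving bijection between the events $\{J=J_0\}$ in $\M_0^n$ and in $\M_1^n$. It also matches the sheets over each $j\in J_0$, so it carries independent uniform labels $(\zeta_j)_{j\in J_0}$ to independent uniform labels. On $\{J=J_0\}$ the observed points involve no other labels, and by \eqref{embedding} they are unchanged by this correspondence. Summing over $J_0$, the total variation distance is at most the probability that $J$ is not tame.

If $J$ is not tame, it contains a chain of $l\ge c'/h$ distinct indices whose consecutive balls meet, where $l$ depends only on $\ell_1,N,H$. There are at most $h^{-N}C^l$ such chains over the image of $\iota$. At least $l/2^N$ cubes of a chain are pairwise disjoint, and these must be hit by distinct sample points. So a given chain lies in $J$ with probability at most $(Cnh^d)^{l/2^N}$, provided $Cnh^d\le1$. For $n\le ch^{-d}$ with $c$ small, the union bound is at most $e^{-c/h}$.

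(2) Take a grid of hyperplanes that cuts $\RR^N$ into cubes of diameter $\ell_1$. Let $T$ witness the agreement over its complement. Let $S$ be the set of $x\in\M_0$ such that $\iota_0(x)$ is within distance $2H\sqrt N$ of the grid. By averaging over translations of the grid, we may assume that $S$ has probability at most $Ch$. Choose labellings that correspond under $T$ whenever $B_j$ misses the grid. Then $\Phi_1\circ T=\Phi_0$ outside $S$.
\end{proof}

\subsection{Lower Bounds for Inference}

\begin{corollary}\label{lower}
Suppose the data come from a $(\tau,\rho)$-embedding of one of two known twins, with $\rho\le c$ and at most $m$ outliers. Every test between the twins has worst-case error at least $\frac12e^{-Cnh}$. The error is at least $1/3$ if $n\le ch^{-d}$ or $m\ge Cnh$.
\end{corollary}

\begin{proof}
If the data under the two hypotheses can be coupled to coincide with probability $t$, then every test errs with probability at least $t/2$ under one of them. The case $n\le ch^{-d}$ thus follows from Theorem \ref{twins}(1).

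For the rest, use the embeddings of Theorem \ref{twins}(2). Couple the samples point by point, so that each pair differs with probability at most $C'h\le1/2$. The samples coincide with probability at least $(1-C'h)^n\ge e^{-2C'nh}$. If $m\ge3C'nh$, then by Markov's inequality at most $m$ pairs differ with probability at least $2/3$. On this event the adversary adds the points of the other sample, and the two data sets are equal.
\end{proof}

With Example \ref{flat}, this proves all the lower bounds of the main theorem. The factor $\frac12$ is absorbed in the exponent because $nh\ge1$ in case (2).

\section{Optimal Intrinsic Inference}\label{sec upper}

\begin{theorem}\label{upper}
Given $d\ge2$, $p$, $\Lambda$ and $\varepsilon$, there are $c,C>0$ such that $R(n,m)\le e^{-cnh}$ whenever $\tau\le\rho\le1$, $n\ge Ch^{-d}$ and $m\le cnh$.
\end{theorem}

There are three obstacles. When $\tau\ll\rho$, the nearest neighbours of a point may lie on other sheets. The sample has holes. And a few outliers can create shortcuts in a neighbourhood graph. We treat them in this order, after a reduction.

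We identify $\M$ with its image, write $\nu$ for the sampling law, and write $B(x,s)$ for geodesic balls. We use \eqref{taylor} with $\kappa=1/\rho$, and the inequality \cite[Lemma 3]{BLW}
\begin{equation}\label{chord}
d_\M(x,y)\le2\tau\arcsin\frac{|x-y|}{2\tau}\qquad\text{if }|x-y|<2\tau.
\end{equation}
In particular $d_\M(x,y)\le2|x-y|$ if $|x-y|\le\tau$.

By comparison geometry there is $r_0=r_0(d,\Lambda)\le1$ such that normal coordinates are $2$-bi-Lipschitz on all balls of radius $10r_0$. Balls of radius $s\le10r_0$ then have mass comparable to $s^d$. In the rest of this section and in the appendix, $C$ depends only on $d$ and $\Lambda$. We fix a small parameter $\eta>0$, which is assumed small in terms of $d,\Lambda$ in all statements, and put
\[
r=\eta h,\qquad\delta=140\sqrt d\,r^2/\rho .
\]
Note that $r\le\eta\rho\le\eta$ and $r^2/\rho=\eta^2\tau$. So $\delta$ is much smaller than both $r$ and $\tau$.

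\subsection{Reduction to Typical Distances}

Let $d_0=\min\{d_\M,r_0\}$. Let $G_k$ be the vector of all monomials of degree at most $k$ in $\binom k2$ variables. For a model, put
\[
\Gamma_k=\EE\,G_k\big((d_0(Y_i,Y_j))_{i<j\le k}\big),
\]
where the $Y_i$ are independent with law $\nu$. We compare such vectors in the supremum norm.

\begin{lemma}\label{moments}
There is $k=k(d,p,\Lambda,\varepsilon)$ such that two models in $\I_\Lambda$ whose vectors $\Gamma_k$ differ by at most $1/k$ are $\varepsilon$-close.
\end{lemma}

It is therefore enough to estimate $d_0$ in $L^1(\nu\otimes\nu)$. We may ignore a small set of pairs, and this is what makes the exponent $nh$ attainable.

\subsection{Frames and Slabs}

A \emph{frame} in a finite set $X\subseteq\RR^D$ is a tuple $\sigma=(x_0,\dots,x_d)$ of its points such that the matrix with columns $x_i-x_0$, $1\le i\le d$, has all singular values in $[r/2,2r]$. Its \emph{base} is $x_0$. If $P$ is the span of these columns, its \emph{slab} is
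\[
S_\sigma=\{x_0+v+w:\ v\in P,\ |v|\le10r,\ w\perp P,\ |w|\le\delta\}.
\]
When $X\subseteq\M$, the frame is \emph{genuine} if $d_\M(x_0,x_i)\le3r$ for all $i$, and \emph{spurious} otherwise.

\begin{lemma}\label{slabs}
If $\sigma$ is genuine, then $\bar B(x_0,10r)\subseteq\M\cap S_\sigma\subseteq\bar B(x_0,62r)$. If $\sigma$ is spurious, then $\nu(S_\sigma)\le C\eta^2r^d$.
\end{lemma}

Join two frames if the slab of each contains the points of the other. The length of this edge is the Euclidean distance between the bases. Let $\dist$ be the path distance in this \emph{frame graph}, which is computed from $X$ alone. By \eqref{taylor}, a frame of geodesic diameter at most $124r$ is genuine. Lemma \ref{slabs} and \eqref{taylor} therefore give:
\begin{itemize}
\item[(F1)] Every neighbour of a genuine frame is genuine. So each component is entirely genuine or entirely spurious.
\item[(F2)] Genuine frames with bases $x,x'$ satisfy $\dist\ge(1-31\eta)\,d_\M(x,x')$.
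\item[(F3)] Genuine frames with $d_\M(x,x')\le7r$ are adjacent.
\end{itemize}

\subsection{Percolation of Frames}

Fix a maximal $r$-separated subset of $\M$, and call its points \emph{sites}. There are at most $Cr^{-d}$ of them. The balls $\bar B(z,r)$ around the sites cover $\M$, and each $B(z,3r)$ meets at most $C$ others of its kind.

Given a finite $X\subseteq\M$, call a site $z$ \emph{vacant} if some point of $\bar B(z,2r)$ is at geodesic distance more than $\eta r$ from $X$. Let $W$ be the union of the balls $\bar B(z,r)$ over the vacant sites, and $V$ their union over the other sites. A \emph{hole} is a component $A$ of $W$, and $|A|$ is its number of sites. Put
\[
w(l)=l\min\{lr,1\},\qquad Z(X)=r^{d-1}\sum_{\text{holes }A}w(|A|).
\]
The weight reflects that a random geodesic meets $A$ with probability $O(|A|r^{d-1})$, and that a detour around $A$ has length $O(|A|r)$.

\begin{lemma}\label{holes}
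There are $c_\eta,C_\eta>0$, depending on $\eta,d,\Lambda$, such that the following holds for $n\ge C_\eta r^{-d}$. With probability at least $1-e^{-c_\eta nr}$, every set $X$ obtained by deleting at most $c_\eta nr$ points from $\XX_n$ satisfies $Z(X)\le\eta$.
\end{lemma}

Let $x\in V$, and let $e_1,\dots,e_d$ be an orthonormal basis of $T_x\M$. There are points of $X$ within distance $\eta r$ of $x,\exp_x(re_1),\dots,\exp_x(re_d)$. By \eqref{taylor} they form a genuine frame. Let $\sigma(x)$ be the first genuine frame, in some fixed order, whose base is within geodesic distance $\eta r$ of $x$. Note that $x\in S_{\sigma(x)}$.

\begin{lemma}\label{detours}
If $Z(X)\le\eta$, the frame graph has a genuine component $\K$ such that $V_\K=\{x\in V:\sigma(x)\in\K\}$ satisfies $\nu(V_\K)\ge1-C\eta$ and
\[
\iint_{V_\K\times V_\K}\big(\min\{\dist(\sigma(x),\sigma(y)),r_0\}-d_0(x,y)\big)_+\,d\nu(x)\,d\nu(y)\le C\eta .
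\]
\end{lemma}

\subsection{Robustness to Erasures and Outliers}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $k$ from Lemma \ref{moments} for accuracy $\varepsilon/3$. Fix a finite list of models in $\I_\Lambda$ whose vectors $\Gamma_k$ are $1/(4k)$-dense among those of $\I_\Lambda$. Let $C_*r^{-d}$, with $C_*=C_*(d,\Lambda)$, bound the size of $r$-separated subsets of models in $\I_\Lambda$.

\emph{Step 1: an estimator for erased data.} We define a map $\E$ on $n$-tuples of points of $\RR^D$ in which some entries may be erased. Split the positions into three blocks of size $\lfloor n/3\rfloor$.

Build the frame graph of the surviving points of the first block. In each component $\K$ choose a maximal family that is $r$-separated for $\dist$, and let $U_\K$ be the union of its slabs. \emph{Accept} $\K$ if the family has at most $C_*r^{-d}$ members and $U_\K$ contains at least half of the surviving points of the second block. Put
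\[
\hat d(x,y)=\min\big\{r_0,\ \inf\{\dist(\sigma,\sigma'):x\in S_\sigma,\ y\in S_{\sigma'}\}\big\},
\]
where $\sigma,\sigma'$ range over the frames of accepted components. Cut the third block into disjoint $k$-tuples. Average $G_k$, evaluated at the distances $\hat d$, over the tuples with no erased entry. The output of $\E$ is the listed model whose $\Gamma_k$ is nearest to this average. Ties and undefined cases are settled by a fixed rule.

\emph{Step 2: analysis.} We claim that for some $c'>0$, with probability at least $1-e^{-c'nh}$, the output of $\E$ on a true sample is $\varepsilon/3$-close to the truth for all patterns of at most $m_0=c'nh$ erasures simultaneously.

By Lemma \ref{holes}, outside an event of probability $\exp(-c_\eta\lfloor n/3\rfloor r)$ the first block has $Z\le\eta$ for all these patterns. Fix one pattern, and condition on a first block with $Z\le\eta$.

A spurious component whose family has at most $C_*r^{-d}$ members has $\nu(U_\K)\le C\eta^2\le1/4$, by Lemma \ref{slabs}. Now consider the component $\K$ of Lemma \ref{detours}. By (F3) the bases of its family are $r$-separated in $\M$, so there are at most $C_*r^{-d}$ of them. By maximality and (F2), each $x\in V_\K$ is within distance $2r$ of one of these bases. So $V_\K\subseteq U_\K$ and $\nu(U_\K)\ge3/4$. There are at most $n^{d+1}$ components. By Hoeffding's inequality, except with probability exponentially small in $n$, this component is accepted and no spurious one is.

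In that case (F2) and Lemma \ref{slabs} give $\hat d\ge d_0-C\eta$ on $\M\times\M$. With Lemma \ref{detours} we obtain
\[
\iint|\hat d-d_0|\,d\nu\,d\nu\le C\eta .
\]
The average over the third block therefore has bias at most $Ck\eta$. We now fix $\eta$ so that this is at most $1/(8k)$. By Hoeffding's inequality again, the average is within $1/(4k)$ of the true $\Gamma_k$, except with probability exponentially small in $n$. The vector of the output is then within $1/k$ of the true one, and Lemma \ref{moments} applies.

For one pattern, the two exceptional probabilities add up to at most $e^{-c''n}$, where $c''>0$ does not depend on $c'$ once $c'$ is small. Since $m_0\le c'n$, there are at most $e^{c''n/2}$ patterns for small $c'$. As $h\le1$ and $nh$ is at least a large constant, the claim follows.

\emph{Step 3: outliers.} Call an $n$-tuple \emph{stable} if the outputs of $\E$, over all patterns of at most $m_0$ erasures, are pairwise $2\varepsilon/3$-close. Let $m\le m_0/2$. The final estimator orders the data at random and keeps the first $n$ points, which form a tuple $Y$. It looks for a stable tuple $X'$ that differs from $Y$ in at most $m$ positions, and returns $\E(X')$. To be definite, it returns the first listed model obtainable in this way, if any. The sets involved are analytic, so this rule is universally measurable.

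Replace the outliers in $Y$ by the omitted sample points, in their order. The result $X$ is a uniformly random ordering of the sample, so it has law $\nu^{\otimes n}$. On the event of Step 2 it is stable, so some $X'$ exists. The tuples $X$ and $X'$ differ in at most $m_0$ positions. Erasing these positions makes them identical. The output of $\E$ on this common tuple is $\varepsilon/3$-close to the truth and $2\varepsilon/3$-close to $\E(X')$. Hence $\E(X')$ is $\varepsilon$-close to the truth.
\end{proof}

\section{Application to the Sample Fermat Distance}\label{sec fermat}

We now fix a model and let its embedding vary with $n$. Define $L_n$ like $d_{\XX_n,p}$, but with weights $d_\M(x,y)^p$. It does not depend on the embedding. By \cite[Theorem 1]{HDH} there is $\mu=\mu(p,d)>0$ such that $n^{(p-1)/d}L_n/d_{f,p}\to\mu$ in probability, uniformly over pairs with $d_\M\ge b_n$, whenever $nb_n^d/\log n\to\infty$. As in \cite[Proposition 2.6]{FBMG}, take $b_n=n^{-\lambda}$ with $(p-1)/(pd)<\lambda<1/d$, and use $L_n\le b_n^p$ for closer pairs. This gives
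\begin{equation}\label{hdh}
\sup_{x,y\in\XX_n}\big|\mu^{-1}n^{(p-1)/d}L_n(x,y)-d_{f,p}(x,y)\big|\to0\quad\text{in probability.}
\end{equation}
All sample distances and diagrams below are rescaled by $\mu^{-1}n^{(p-1)/d}$.

\begin{proposition}\label{fermat}
For every model and every $p>1$ there are $\varepsilon_0,\rho_0,C>0$ such that the following holds for all sequences $0<\tau_n\le\rho_0$.
\begin{enumerate}
\item If $n\tau_n^{dp/(p-1)}\to\infty$, then along any isometric embeddings of reach at least $\tau_n$, the sample Fermat diagram converges in probability to the population diagram.
\item There are $(\tau_n,\rho_0)$-embeddings in a fixed $\RR^D$ for which, with probability tending to one, adding at most $Cn^{1/d}\tau_n^{p/(p-1)}$ suitable points puts the two diagrams at bottleneck distance at least $\varepsilon_0$. In particular, no outliers are needed when this number is less than one.
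\end{enumerate}
\end{proposition}

\begin{proof}
(1) We follow the argument of \cite{FBMG}, keeping track of the reach. We have $d_{\XX_n,p}\le L_n$. By \eqref{hdh}, with probability tending to one every edge of a minimal path has Euclidean length $O(n^{-(p-1)/(pd)})=o(\tau_n)$. Then \eqref{chord} gives $L_n\le(1+o(1))d_{\XX_n,p}$. Since $\XX_n$ becomes dense in $\M$, \eqref{hdh} yields Gromov--Hausdorff convergence, and hence convergence of the diagrams.

(2) The degree $d$ diagram of a closed Riemannian $d$-manifold over $\ZZ_2$ contains a point $(0,\ell)$ with $0<\ell<\infty$, where $\ell$ is twice the filling radius \cite{LMO}. Apply this to $(\M,d_{f,p})$. Let $w_1,\dots,w_k$ be $\ell/10$-dense for $d_{f,p}$.

Take an isometric embedding $\iota=(\iota_1,\dots,\iota_N)$. For each $i$, choose a smooth unit speed curve $c_i\colon\RR\to\RR^2$ that vanishes at $\iota_i(w_1),\dots,\iota_i(w_k)$. Such a curve is obtained by concatenating scaled copies of a loop that is straight near its base point. Then $u=(c_i\circ\iota_i)_{i\le N}$ is an isometric immersion that vanishes at every $w_j$.

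The maps $\Phi_t=(\sqrt{1-t^2}\,u,\,t\iota)$, $0<t\le1$, are isometric. Their curvature is at most some $\kappa$ independent of $t$. If $d_\M(x,y)\le1/\kappa$, then $|\Phi_t(x)-\Phi_t(y)|\ge d_\M(x,y)/2$ by \eqref{taylor}. Otherwise $|\Phi_t(x)-\Phi_t(y)|\ge t|\iota(x)-\iota(y)|\ge ct$. By Lemma \ref{reach}, $t=2\tau_n/c$ gives a $(\tau_n,\rho_0)$-embedding if $\rho_0$ is small. It maps the $w_j$ within distance $C'\tau_n$ of each other.

With probability tending to one, each $w_j$ has a sample point $x_j$ within distance $n^{-1/d}\log n$. Divide each Euclidean segment $[x_1,x_j]$ into $l=\lceil C''n^{1/d}\tau_n^{p/(p-1)}\rceil$ equal steps, and add the $l-1$ division points to the data. For $C''$ large, the rescaled cost of each segment is at most
\[
\mu^{-1}n^{(p-1)/d}\,l^{1-p}\big(C'\tau_n+2n^{-1/d}\log n\big)^p\le\ell/10+o(1).
\]
By \eqref{hdh}, every sample point is within rescaled distance $\ell/10+o(1)$ of some $x_j$. So the data have diameter less than $\ell/2$, and all their bars of degree $d$ die before $\ell/2$. The point $(0,\ell)$ cannot be matched at cost less than $\varepsilon_0=\ell/2$.
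\end{proof}

This is consistent with \cite[Proposition 3.6 and Corollary 3.8]{FBMG}. Those results either truncate the filtration below the cost of a step to an outlier, or let $p$ grow with $n$.

\section{Conclusions and Future Work}

The limit of Fermat-based persistent homology is intrinsic, but neither its sample complexity nor its robustness can be made so. Two facts govern the problem. A sample cannot tell twins apart until it percolates at scale $h$. And the topology can be changed, within bounded intrinsic geometry, by modifying a strip of width $h$ around a hypersurface. Theorem \ref{upper} shows that there is no worse obstruction.

Three questions remain open. Our estimator uses $\tau$ and $\rho$, its constants come from a compactness argument, and its last step is an exhaustive search, so it would be useful to reach the same thresholds with a practical method. Our embeddings have bounded but large codimension, and rigidity may lower the sample complexity for hypersurfaces. Finally, twins are locally isometric. We do not know whether order $\tau^{-2}$ points are needed to distinguish a round sphere from a flat torus of the same area.

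\appendix
\section{Proof of Auxiliary Results}\label{proofs}

\begin{proof}[Proof of Lemma \ref{moments}]
Suppose that for every $k$ some pair of models violates the statement. The injectivity radius is at least the convexity radius, so the Cheeger--Gromov compactness theorem applies to $\I_\Lambda$ \cite{Pet}. Along a subsequence and after diffeomorphisms, each of the two sequences lives on a fixed manifold, and its metric tensors converge uniformly to a continuous Riemannian metric. By the Arzel\`a--Ascoli theorem we may assume that the densities converge uniformly too. The geodesic and Fermat distances then converge uniformly.

In the two limits, the bounded random matrices $(d_0(Y_i,Y_j))$ of every size have the same moments, and hence the same law. Gromov's reconstruction theorem \cite[\S$3\frac12$.5]{Gro} states that these laws determine a compact metric space with a probability measure of full support, up to measure preserving isometry. So the limits are related by a measure preserving isometry for $d_0$.

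This map preserves lengths of curves. It therefore preserves $d_\M$ and the volume, hence $f$, and hence $d_{f,p}$. So the pairs far along the subsequence are homeomorphic, and their Gromov--Hausdorff distance tends to zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slabs}]
Write $S=S_\sigma$. For $z\in\M$ let $\theta(z)$ be the sine of the largest principal angle between $T_z\M$ and $P$. A unit vector in either space is within distance $\theta(z)$ of the other space. We first show that
\begin{equation}\label{one sheet}
z\in\M\cap S\ \text{ and }\ \theta(z)\le\frac{\tau}{40r}\quad\Longrightarrow\quad\M\cap S\subseteq\bar B(z,62r).
\end{equation}
For $y\in\M\cap S$ write $y-z=v+w$ with $v\in P$, $|v|\le20r$ and $|w|\le2\delta$. Let $v'$ be the projection of $v$ on $T_z\M$. By \eqref{taylor},
\[
|y-\exp_z(v')|\le20r\,\theta(z)+2\delta+200r^2/\rho\le\min\{\tau,21r\}.
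\]
By \eqref{chord}, $d_\M(y,z)\le42r+20r$. This proves \eqref{one sheet}.

Suppose that $\sigma$ is genuine. By \eqref{taylor}, each $x_i-x_0$ is within $9r^2/(2\rho)$ of $T_{x_0}\M$. A unit vector of $P$ has the form $\sum a_i(x_i-x_0)$ with $|a|\le2/r$. Hence
\[
\theta(x_0)\le9\sqrt d\,r/\rho=9\sqrt d\,\eta^2\tau/r,
\]
and \eqref{one sheet} gives the second inclusion. If $y=\exp_{x_0}(v)$ with $|v|\le10r$, then $|y-x_0|\le10r$. The component of $y-x_0$ normal to $P$ is at most $10r\,\theta(x_0)+50r^2/\rho\le\delta$. This gives the first inclusion.

Suppose now that $\sigma$ is spurious. Its points lie in $S$ and have geodesic diameter more than $124r$. By \eqref{one sheet}, $\theta(z)>\tau/(40r)$ on $\M\cap S$. In particular $\tau<40r$. For $z\in\M\cap S$ put $s_z=\tau/(40\theta(z))<r$.

Define $S'$ like $S$, but with $|v|\le11r$ and $|w|\le\tau/20$. Since $\delta+\theta(z)s_z+r^2/(2\rho)\le\tau/20$, we have $B(z,s_z)\subseteq S'$. The set $S'$ is covered by $C(r/\tau)^d$ sets of diameter at most $\tau$. Each has mass at most $C\tau^d$, by \eqref{chord}. Thus $\nu(S')\le Cr^d$.

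By the singular value decomposition, there are unit vectors $e\in T_z\M$ and $b\perp P$ with $\langle v,b\rangle=\theta(z)\langle v,e\rangle$ for all $v\in T_z\M$. If $|v|\le5s_z$ and $\exp_z(v)\in S$, then
\[
\theta(z)\,|\langle v,e\rangle|\le2\delta+25r^2/(2\rho)\le3\delta .
\]
So $|\langle v,e\rangle|\le120s_z\delta/\tau\le C\eta^2s_z$, and $\nu(S\cap B(z,5s_z))\le C\eta^2\nu(B(z,s_z))$. By the Vitali lemma, some disjoint balls $B(z,s_z)$ have fivefold enlargements that cover $\M\cap S$. Summing over them gives $\nu(S)\le C\eta^2\nu(S')\le C\eta^2r^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{holes}]
Put $\lambda=nr^d$. For each site $z$ fix at most $C\eta^{-d}$ \emph{test balls} of radius $\eta r/2$, whose centres lie in $\bar B(z,2r)$ and are $\eta r/2$-dense there. Each has mass at least $2br^d$, with $b=b(\eta,d,\Lambda)>0$. A site that is vacant for $X$ has a test ball containing no point of $X$. Call a site \emph{weak} if one of its test balls contains at most $b\lambda$ points of $\XX_n$.

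Among any $l$ sites, at least $l/C$ have disjoint balls $B(z,3r)$. Choose one test ball for each of these, and apply the Chernoff bound to their union. For large $\lambda$, we find that $l$ given sites are all weak with probability at most $(C\eta^{-d}e^{-b\lambda/4})^{l/C}$.

Call a set of sites \emph{connected} if its balls $\bar B(z,r)$ have connected union. Call it \emph{heavy} if moreover at least half of its sites are weak. Given disjoint connected sets of total size $l$, there are at most $2^l$ choices for their weak sites. So they are all heavy with probability at most $e^{-2tl}$, where $t=b'\lambda$, $b'=b'(\eta,d,\Lambda)>0$ and $\lambda$ is large.

Let $Z^*$ be the maximum of $\sum_{A\in\mathcal A}w(|A|)$ over families $\mathcal A$ of disjoint heavy sets. Expanding a product,
\[
e^{tZ^*}\le\sum_{\mathcal A}\prod_{A\in\mathcal A}\big(e^{tw(|A|)}-1\big),
\]
where the empty family is included. We have $e^{tw(l)}-1\le tl^2re^{tl}$. The graph of sites has bounded degree, so there are at most $r^{-d}C^l$ connected sets of size $l$. For large $t$, therefore,
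\[
\EE e^{tZ^*}\le\prod_{A\text{ connected}}\big(1+t|A|^2re^{-t|A|}\big)\le\exp\Big(r^{1-d}\sum_{l\ge1}C^ltl^2e^{-tl}\Big)\le\exp(r^{1-d}).
\]
Once $t\eta\ge4$, Markov's inequality gives
\[
\PP\big(r^{d-1}Z^*>\eta/2\big)\le\exp(-t\eta r^{1-d}/4)=\exp(-b'\eta\,nr/4).
\]

Now delete any $m$ points. A site $z$ that is not weak becomes vacant only if more than $b\lambda$ points are deleted from $B(z,3r)$. There are at most $Cm/(b\lambda)$ such sites. Each hole is either heavy, or has more than half of its sites of this kind. Since $w(l)\le l$,
\[
Z(X)\le r^{d-1}Z^*+\frac{Cm}{b\,nr}.
\]
The last term is at most $\eta/2$ for $m\le c_\eta nr$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{detours}]
Call a pair $(x,y)$ \emph{near} if $d_\M(x,y)\le r_0$, and let $\gamma_{xy}$ be its minimal geodesic. Call a hole \emph{small} if $2|A|r\le r_0$, so that its diameter is at most $r_0$.

\emph{Step 1: exceptional pairs.} Fix a site $z$ and a point $x$. In normal coordinates at $x$, the points $y$ for which $(x,y)$ is near and $\gamma_{xy}$ meets $\bar B(z,r)$ lie in a cone. They have mass at most $C(r/d_\M(x,z))^{d-1}$. Integrating in $x$, such pairs have mass at most $Cr^{d-1}$.

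It follows that the near pairs whose geodesic meets a hole that is not small have mass at most $CZ(X)$. Let $L(x,y)$ be the sum of $|A|r$ over the small holes met by $\gamma_{xy}$. Its integral over the near pairs is at most $Cr^d\sum_{A\text{ small}}|A|^2\le CZ(X)$.

Fix an $r_0$-dense set of at most $C$ centres in $\M$. For each near pair, $\gamma_{xy}$ and the small holes it meets lie in $\bar B(o,3r_0)$ for some centre $o$. Use normal coordinates at $o$. For a small hole $A\subseteq\bar B(o,3r_0)$, let its \emph{hull} $\hat A$ be the complement of the unbounded component of $\RR^d\smallsetminus A$. This component is unique because $d\ge2$.

The hull lies in the same coordinate ball. It has the same diameter as $A$, and the same projection on any hyperplane. Its mass is thus at most $C|A|r\cdot|A|r^{d-1}$. All the hulls, in all the charts, have total mass at most $CZ(X)$.

Call a near pair \emph{regular} if its geodesic meets only small holes and neither endpoint lies in a hull. The other near pairs have mass at most $C\eta$. The endpoints of a regular pair lie outside $W$, and so in $V$.

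\emph{Step 2: detours.} We show that every regular pair satisfies
\begin{equation}\label{detour}
\dist(\sigma(x),\sigma(y))\le d_\M(x,y)+4\eta+5L(x,y).
\end{equation}
The space $\RR^d$ is unicoherent: two closed connected sets that cover it have connected intersection. Applied to $\hat A$ and the closure of its complement, this shows that $\partial\hat A$ is connected. Moreover $\partial\hat A\subseteq A\cap V$, because its points are limits of points outside $W$ and $V$ is closed.

The set $\partial\hat A$ is covered by the $|A|$ closed balls of $A$. So any two of its points are joined within it by at most $|A|$ steps of length at most $2r$. By (F3), their frames are at distance at most $3|A|r$.

Hulls of disjoint compact connected sets are nested or disjoint. Among the hulls of the holes met by $\gamma_{xy}$, keep the maximal ones. Follow $\gamma_{xy}$ from $x$. On reaching one of these hulls, jump to the last point of $\gamma_{xy}$ in it. Each jump joins two points of some $\partial\hat A$, and each hull is used at most once. So the jumps cost at most $3L(x,y)$ in total.

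The remaining arcs lie in $V$, and there are at most $1+L(x,y)/r$ of them. Cut an arc of length $s$ into at most $s/r+1$ pieces of length at most $r$. By (F3) it costs at most $s+2\eta r(s/r+1)$. Summing gives \eqref{detour}.

\emph{Step 3: the large component.} Cover $\M$ by at most $C$ open balls of radius $r_0/4$. Each has mass at least $1/C$, and their intersection graph is connected. Draw independently one point from $\nu$ conditioned on each ball, and one further point $y$ from the first ball. Points from intersecting balls form near pairs. With probability at least $1-C\eta$ all these pairs are regular. By \eqref{detour}, all the frames then lie in one component.

Fix a value of $y$ for which this has conditional probability at least $1-C\eta$, and let $\K$ be the component of $\sigma(y)$. Then $V_\K$ fills all but a fraction $C\eta$ of each ball, so $\nu(V_\K)\ge1-C\eta$.

Finally, the integrand in the statement vanishes on pairs that are not near. It is at most $1$ on near pairs that are not regular, and at most $4\eta+5L$ on regular pairs. By Step 1 its integral is at most $C\eta$.
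\end{proof}

\end{document}
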